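# Algorithmic Monopoly in Growing Directed Networks

Claude

*Autonomous unpublished manuscript*

**The effects of a random-walk recommender that feeds on its own suggestions**

## ABSTRACT

A social recommender reads the graph that it helps to write. We analyze this feedback loop, without mean-field approximation, in the directed growth model for which Stoica, Riederer and Chaintreau described an algorithmic glass ceiling. The network starts from one founder, each newcomer links to an older user, and existing users are offered the endpoint of a two-step random walk. We prove that at every positive rate of recommendation, and for any homophily short of total segregation, the founder gains $n^{1-o(1)}$ followers among $n$ users.

Suppose further that suggestions are accepted regardless of group, that repeated links count, and that newcomers either copy only organic links or show no homophily. Then a positive fraction of all users follow the founder, while everyone else has $o(n)$ incoming links. A lasting gap opens even between two statistically identical groups. Finally, we consider a walk that uses the full list of links with probability $\kappa$ and the organic link otherwise. With the same acceptance rule and organic copying, it avoids hubs of linear degree at every rate if and only if $\kappa\le 1/2$.

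## KEYWORDS

social recommender, feedback loop, fairness, random walks, condensation

## 1 INTRODUCTION

Visibility online depends on who follows whom, and many of these connections begin as algorithmic suggestions. Once accepted, a suggestion becomes data from which the next one is computed. One might hope that this circularity is harmless when suggestions are rare and local, since the spontaneous, or *organic*, growth of the network should then dominate.

Stoica, Riederer and Chaintreau [14] asked whether there are safe conditions under which recommendation leaves disparity no worse than organic growth does. They added two-step random walks to preferential attachment with homophily. They concluded that the algorithm amplifies an existing bias but does not create one. Their analysis assumes that the walk crosses only organic edges, which leaves the feedback loop open. Here we close it.

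The outcome is not a small correction. Each user receives on average $\lambda$ suggestions, where $\lambda$ may be arbitrarily small, and each suggestion is only two hops away. Yet attention collapses onto the oldest account.

Our contributions are the following:

- We prove an *algorithmic monopoly* for every $\lambda>0$. A user's $k$-th suggestion is the founder with probability $1-O(k^{-1/2})$, in the limit where she joins an arbitrarily large network. The founder is followed by a positive fraction of users and is the only account of linear degree. This requires that suggestions be accepted regardless of label, that repeated links count, and that newcomers either copy only organic links or show no homophily. It implies that recommendation can create group inequality where there was none (Section 4).
- We remove these three conditions at the cost of a factor $n^{o(1)}$. With homophily in both organic and recommended links, and with recommended links feeding preferential attachment, the founder still gains $n^{1-o(1)}$ followers at every rate (Section 5).
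- We find the exact safe range for a family of recommenders that never look at labels. Under organic copying and the acceptance rule of Section 4, a walk is safe at all rates precisely when it is anchored to the organic link at least half of the time. We also show that the exponential dependence on $1/\lambda$ in our main estimate cannot be avoided (Section 6).

All results are asymptotic, and concern networks with one founder whose edges point toward older users. Our constants are not optimized, and the share that we guarantee is very small when $\lambda$ is small. We do not prove a linear share under homophilic acceptance of suggestions.

## 2 RELATED WORK

Avin et al. [6] showed that homophily and preferential attachment together produce a glass ceiling, and Antunes et al. [4] obtained local limits and PageRank tails for such networks. Neither model has recommended edges. The model we study is that of [14], whose calculations concern the open loop and are not contradicted by our results.

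Evidence on repeated recommendation comes largely from data and simulation. Su et al. [15] found that Twitter's recommender benefited popular accounts most, and simulations show long-term growth in inequality [9, 10, 16]. Existing theory addresses other quantities, such as group shares in an urn model of fairness interventions [3] and segregation under triadic closure [1].

The closest mathematical results concern trees in which each *newcomer* walks toward the root before attaching. Lambiotte and Ausloos [12] predicted that the root can acquire a linear degree, and Chebolu and Melsted [8] proved a transition for geometric walk lengths. Banerjee, Bhamidi and Huang [7] proved, under mild conditions, that the root has linear degree exactly when the mean walk length exceeds one. In those models, rare two-step walks added to a mixture of uniform attachment and copying stay below the threshold. In ours, existing users keep adding links, and the threshold disappears. Linear hubs also occur in the undirected random friend tree [2], where every newcomer is redirected. Haeupler et al. [11] study repeated two-hop walks on a fixed vertex set, where the age differences that drive our result are absent.

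We use the classical continuous-time embedding and the generating function of a branching process [5]. The weighted count in Section 5 is related to Mehrabian's comparison of growing graphs with recursive trees [13].

## 3 MODEL AND DEFINITIONS

### 3.1 Organic growth

Users are numbered in order of arrival. Each keeps a *list* of entries, and each entry is a link to a user she follows. User 1, the *founder*, is present at time 0 with an arbitrary label and one entry pointing to herself. When $N$ users are present, a newcomer arrives at rate $N$. Fix $r\in(0,1)$ and $\eta,\rho\in(0,1]$.

- *Label:* the newcomer is red with probability $r$ and blue otherwise.
- *Mode:* she is *direct* with probability $\eta$ and a *copier* otherwise.
- *Proposal:* she draws a uniform existing user, her *contact*. If direct, she proposes the contact. A copier proposes the target of the contact's first entry (*organic copying*), of a uniform entry of the contact (*full copying*), or of a uniform entry of the whole network (*degree copying*).
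- *Homophily:* a proposal with her own label is accepted, and any other is accepted with probability $\rho$. After a rejection she draws again in the same mode.

The accepted user is her *parent* and becomes her first, or *organic*, entry. From now on, her contact means the one drawn in the accepted round. One copying rule is fixed throughout. The three rules coincide in the absence of recommendations.

### 3.2 Recommendation algorithm

Fix $\lambda>0$ and $\rho'\in(0,1]$. Each user has an independent Poisson clock of rate $\lambda$. When the clock of $u$ rings:

- *Walk:* a uniform entry of $u$ gives a *middle node*, and a uniform entry of the middle node gives the *suggestion*. Both steps use the current lists.
- *Acceptance:* the suggestion is appended to the list of $u$ with probability 1 if it has her label, and $\rho'$ otherwise.

Repeated entries are kept unless we say that they are discarded. Observed at its events, this is the process of [14, Section 4.2] with $\zeta=1/(1+\lambda)$ and $\rho'=\rho$.

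Every entry of $u\ge2$ points to an ancestor of $u$ in the tree of parents. Its *span* is the number of generations it climbs.

### 3.3 Definitions

Let $b_u$ be the arrival time of $u$ and $d_u(t)$ the length of her list. Her *tenure* is $\sigma_u=\lambda(t-b_u)$, the expected number of suggestions she has received. The gaps $b_{u+1}-b_u$ are independent exponentials of rate $u$, so $b_u-\log u$ converges almost surely.

We observe the network at time $b_n$. In-degrees count repeated entries, whereas *followers* are distinct users. We write "w.h.p." for "with probability tending to 1 as $n\to\infty$".

*Definition 3.1 (Monopoly).* The founder has a monopoly if she has at least $\theta n$ followers w.h.p., for some constant $\theta>0$, and the largest in-degree of any other user is $o(n)$ in probability.

*Definition 3.2 (Power inequality, after [6, 14]).* A group suffers a power inequality if w.h.p. its average in-degree is at most $c'$ times that of the other group, for some constant $c'<1$.

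*Definition 3.3 (Neutral setting).* The setting is neutral if $\rho'=1$, repeats are kept, and either copying is organic (with any $\rho$) or copying is full and $\rho=1$.

An acceptance probability that is the same for all suggestions can be absorbed into $\lambda$.

## 4 PROOF OF ALGORITHMIC MONOPOLY

The setting is neutral throughout this section.

**THEOREM 4.1.** *In the neutral setting, for every $\lambda>0$ there is a constant $A\le\exp(C(1+1/\lambda))$, with $C$ depending only on $r$ and $\eta$, such that:*

1. *For every $k\geq1$,*
$$\limsup_{u\to\infty}\mathbb P(\text{the $k$-th suggestion to $u$ is not the founder})\le 2A/\sqrt k .$$
2. *The founder has a monopoly.*
3. *W.h.p. her share of all links is at least $1-4A/\sqrt\lambda$, which tends to 1 as $\lambda\to\infty$.*

The proof follows the tenure of a typical entry. First, a user's links reach back by an amount proportional to her own tenure. Second, because the second step of a walk starts from an older user, this proportion keeps increasing. Once it is large, the reach becomes unbounded at a bounded tenure.

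### 4.1 An exact evolution equation

We realize a uniform choice from a list of length $d$ by a *pick*: a uniform $\xi\in(0,1)$ that selects position $\lceil \xi d\rceil$. Let $\omega_u$ consist of the mode, contact and clock of $u$, together with her picks for copying and for both steps of all her walks. Put $c=\eta\min(r,1-r)^2/2$.

**LEMMA 4.2.** *There is a $\sigma$-field $\mathcal E$, determining the arrival times and a finite integer $n_0$, such that given $\mathcal E$:*

1. *The $\omega_u$ and their components are independent, and the clocks and picks keep their laws.*
2. *For $u>n_0$, the contact of $u$ is uniform on a set of at least $cu$ earlier users. Under organic copying, this set contains at least $cu$ direct users. Under full copying, the modes keep their law.*
3. *The sequence $b_u-\log u$ varies by at most $c/4$ over $u\ge n_0$.*

PROOF. Part 3 follows from convergence. For full copying with $\rho=1$, let $\mathcal E$ be generated by the arrival times.

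For organic copying, add the *record* of every user's label, mode and parent's label. Given the past, the law of the next record depends only on earlier records. Given also that the parent of $u$ has label $j$, her contact is uniform among the earlier users with label $j$ if she is direct. If she is a copier, it is uniform among those whose parent has label $j$, the founder being her own parent. These sets are determined by the record. Hence, given the whole record, the contacts are independent and uniform on these sets.

Both sets contain every earlier direct user who has label $j$ and a parent with label $j$. Let $r_j$ be the probability of label $j$. A newcomer is of this kind with conditional probability at least $\eta r_j$ times the current fraction of label $j$. By the martingale law of large numbers, such users have lower density at least $\eta r_j^2\ge 2c$. □

We now work conditionally on $\mathcal E$. The conclusions of Theorem 4.1 have deterministic constants, so the conditioning can be removed by dominated convergence. We call $\{1,\dots,n_0\}$ the *core*. No link leaves it.

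Let $P_t(u,x)$ be the probability that a uniform entry of $u$ at time $t$ is $x$, and let $P_t\varphi(u)=\sum_xP_t(u,x)\varphi(x)$. This kernel is averaged over all the $\omega$'s.

**LEMMA 4.3.** *Fix $u\ge2$.*

1. *Condition on the clock of $u$, and on a uniform entry of $u$ (or the middle node of one of her walks) at time $t$ being $x$. Then a further step has law $P_t(x,\cdot)$.*
2. *Let $X$ be a uniform entry of $u$ at time $t$, and put $\sigma=\sigma_u$ and $W=\sigma/(d_u+1)$. For every function $\varphi$,*
$$\sigma\frac{d}{d\sigma}\mathbb E\varphi(X)=\mathbb E\big[W\,(P_t\varphi-\varphi)(X)\big],\qquad \mathbb E|W-1|\le\frac3{\sqrt\sigma}.\tag{1}$$

*If $\varphi$ also depends on $\sigma$, the term $\mathbb E[\sigma\,\partial_\sigma\varphi(X)]$ is added.*

PROOF. Replace every target smaller than $x$ by a symbol $*$. We claim that the lists of $x+1,\dots,u$, reduced in this way, are functions of $\omega_{x+1},\dots,\omega_u$.

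Consider their entries in order of creation. Each is obtained by at most two steps from its owner or her contact. A step from $y>x$ requires a pick, an earlier reduced entry, and the length of the list of $y$. That length is determined by her clock, since every suggestion is appended. A step from $x$ or $*$ gives $*$, except that it gives 1 when $x=1$. This proves the claim. The list of $x$ is a function of $\omega_1,\dots,\omega_x$, so part 1 follows from independence.

At a ring, the list average of $\varphi$ changes by the difference between $\varphi$ of the suggestion and that average, divided by $d_u+1$. Rings have rate 1 in tenure, so part 1 gives the identity.

Finally, $d_u=N+1$ with $N$ Poisson of mean $\sigma$. We have $\mathbb E(\sigma-N-2)^2=\sigma+4$ and $\mathbb E(N+2)^{-2}\le\sigma^{-2}$. Cauchy–Schwarz gives the bound for $\sigma\ge1$. For $\sigma<1$, use $|W-1|\le1$. □

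### 4.2 The reach of a link diverges at bounded tenure

In the next three lemmas, $u$ is outside the core and core users are assigned infinite tenure. Each proof is an induction on $u$, so every bound is uniform in $u$. Define
$$Z=\sqrt{\sigma/\sigma_X}\in[0,1],\qquad f_u(\sigma)=\mathbb EZ,$$
and put $\mu=\min(1,\lambda c/4)$ and $\delta=10^{-7}\mu$.

**LEMMA 4.4.** *For all $\sigma\ge36$, we have $f_u(\sigma)\le1-\delta$.*

PROOF. Fix $z>0$ and let $\psi_u(\sigma)=\mathbb E[1-e^{-z(\sigma_X-\sigma)}]$. With probability at least $1/2$, the contact of $u$ is at most $(1-c/2)u$. It then lies in the core or arrived at least $c/4$ before $u$. Every entry of $u$ is at least as old as her contact. Therefore
$$\psi_u\ge a:=(1-e^{-z\mu})/2 .$$

For $\sigma\ge36$, put $\ell(\sigma)=\sigma e^{6/\sqrt\sigma}$ and $B=a\ell/(100+2a\ell)$. Then $B$ is increasing, $B(36)\le a$, and
$$\sigma B'=B(1-2B)(1-3/\sqrt\sigma)\le B(1-B-3/\sqrt\sigma).$$

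Suppose that $\psi_x\ge B$ for all non-core $x<u$. Apply (1) to $\varphi(x)=e^{-z(\sigma_x-\sigma)}$, which does not depend on time and vanishes on the core. Since $\sigma_X\ge\sigma$,
$$\sigma\psi_u'=\mathbb E[W\varphi(X)\psi_X(\sigma_X)]\ge B\,(1-\psi_u-3/\sqrt\sigma).$$
Thus $\sigma(\psi_u-B)'\ge-B(\psi_u-B)$, which gives $\psi_u\ge B$ and completes the induction.

Now fix $\sigma$ and choose $z=1/(\mu\sigma)$. Then $a\ell\ge1/4$, so $\psi_u(\sigma)\ge1/402$. Since $1-e^{-y}\le10^{-3}+\mathbf 1\{y>10^{-3}\}$,
$$\mathbb P\big(\sigma_X>(1+10^{-3}\mu)\sigma\big)\ge10^{-3}.$$
The lemma follows from $1-(1+y)^{-1/2}\ge y/4$ for $y\in[0,1]$. □

Put $S_1=2500/\delta^4$ and $S_2=S_1e^{16/\delta}$.

**LEMMA 4.5.** *For all $\sigma\ge S_2$, we have $f_u(\sigma)\le1/4$.*

PROOF. Define a nonincreasing function $G$ on $[S_1,\infty)$ by
$$\frac1{1-G(\sigma)}=\max\Big\{\frac43,\ \frac1\delta-\frac1{16}\log\frac\sigma{S_1}\Big\}.$$
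It starts at $1-\delta$ and equals $1/4$ from $S_2$ on. Its right derivative satisfies $\sigma G'\ge-(1-G)^2/16$.

Suppose that $f_x\le G$ for all non-core $x<u$. Apply (1) to $\varphi(x)=\sqrt{\sigma/\sigma_x}$. Here $\sigma\partial_\sigma\varphi=(\varphi-\varphi^3)/2$ and $P_t\varphi(x)=\varphi(x)f_x(\sigma_x)$. By Jensen's inequality,
$$\begin{aligned}\sigma f_u'&=\tfrac12\mathbb E[Z-Z^3]-\mathbb E\big[WZ(1-f_X(\sigma_X))\big]\\&\le\tfrac12(f_u-f_u^3)-(1-G)f_u+3/\sqrt\sigma .\end{aligned}$$
At a point where $f_u=G$, the terms of first order in $1-G$ cancel, leaving
$$\sigma f_u'\le-\tfrac12G(1-G)^2+3/\sqrt\sigma<-\tfrac1{16}(1-G)^2\le\sigma G' .$$
We used $G\ge1/4$ and $3/\sqrt\sigma<\delta^2/16\le(1-G)^2/16$. Hence $f_u$ cannot cross $G$ from below. Lemma 4.4 gives $f_u(S_1)\le G(S_1)$, which completes the induction. □

**LEMMA 4.6.** *For all $\sigma>0$, the probability $q_u(\sigma)$ that $X$ is outside the core is at most $\sqrt{S_2/\sigma}$.*

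PROOF. This is trivial for $\sigma\le S_2$. Suppose that it holds for all non-core $x<u$, and set $q_x=0$ on the core. Then $q_X(\sigma_X)\le Z\sqrt{S_2/\sigma}$. For $\sigma\ge S_2$, equation (1) and Lemma 4.5 give
$$(\sigma q_u)'\le\mathbb E\,q_X(\sigma_X)+\frac3{\sqrt\sigma}\le\frac14\sqrt{\frac{S_2}\sigma}+\frac3{\sqrt\sigma}\le\frac12\sqrt{\frac{S_2}\sigma}.$$
Integrating from $S_2$ yields $\sigma q_u\le\sqrt{S_2\sigma}$. □

We return to true tenures. Set $A=3\sqrt{S_2}$, which satisfies the bound in Theorem 4.1, and let $p_u(t)=1-P_t(u,1)$.

**LEMMA 4.7.** *There is a nonincreasing function $\bar h\le1$, tending to 0, such that for all $u$ and all $t>b_u$,*
$$p_u(t)\le A/\sqrt{\sigma_u}+\bar h(t).\tag{2}$$

PROOF. We have $p_1=0$. For $u\ge2$, equation (1) gives
$$(\sigma p_u)'\le\mathbb E\,p_X(t)+3/\sqrt\sigma .$$
By induction, $p_u(t)\to0$ for each fixed $u$.

Choose a nonincreasing $h\le1$, tending to 0, that bounds $p_x$ for all core users $x$. Let $\bar h(t)=t^{-1}\int_0^th$. Then $h\le\bar h$, so (2) holds on the core. Outside the core, $\mathbb E\,p_X(t)\le\sqrt{S_2/\sigma}+h(t)$. Integrate from tenure 0, and note that the mean of $h$ over $[b_u,t]$ is at most $\bar h(t)$. □

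### 4.3 From one user to the whole network

The *chain* of $u$ consists of $u$, her contact, her contact's contact, and so on down to the founder. All entries of $u$ lie on her chain. For a fixed $\varepsilon\in(0,1)$, call $u$ *recent* if $\varepsilon n<u\le n$.

**LEMMA 4.8.**

1. *For each recent $u$, let $R_u$ be a function of the $\omega_y$ of the recent members of her chain, with $0\le R_u\le d_u(b_n)$. Then $\operatorname{Var}\sum_uR_u=o(n^2)$.*
2. *The largest in-degree of a recent user is $o(n)$ in probability.*
3. *Under organic copying, for each $j$, the probability that $u$ has at least $j$ ancestors larger than $m$ tends to 1 as $u/m\to\infty$, uniformly in $m\ge n_0$.*

PROOF. For large $n$, a chain moves from a recent user to any specified user with probability at most $\beta=1/(c\varepsilon n)$. Summing over paths, a recent $x<u$ lies on the chain of $u$ with probability at most $\beta(1+\beta)^n=O(1/n)$. Two independent chains from distinct recent users therefore share a recent member with probability $O(1/n)$.

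Given $u\neq u'$, resample the $\omega_y$ on the recent part of the chain of $u$. The new configuration has the original law and is independent of the replaced variables. The recent part of the chain of $u'$, and the value $R_{u'}$, are unchanged unless that chain meets a resampled user. So the actual chains also share a recent member with probability $O(1/n)$. Recent users' list lengths have bounded fourth moments, which gives $\operatorname{Cov}(R_u,R_{u'})=O(n^{-1/2})$ and part 1.

The sum of squared in-degrees of recent users is at most $\sum d_ud_{u'}$, taken over pairs whose chains share a recent member. Clocks and contacts are independent, so this sum has mean $O(n)$. Part 2 follows.

For part 3, the contact of every direct member of the chain is an ancestor of $u$. Outside the core, each move lands on a direct user with probability at least $c$. It divides the index by more than $y$ with probability at most $1/(cy)$. Take a large fixed number of moves, and then let $u/m\to\infty$. □

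PROOF OF THEOREM 4.1. *The $k$-th suggestion.* A suggestion differs from the founder only if its middle node does. So the fraction $F(t)$ of non-founder entries of $u$ is a supermartingale. The probability in part 1 is at most $\mathbb EF(\tau)$, where $\tau$ is her $(k-1)$-th ring.

For $k\ge4$, this ring comes before tenure $k/2$ with probability at most $8/k$, by Chebyshev's inequality. Optional stopping and (2) give
$$\mathbb EF(\tau)\le A\sqrt{2/k}+8/k+\bar h(b_u).$$
This proves part 1, which is trivial for $k<4$.

*Counting other suggestions.* For $y\in(0,1]$, let $Q_n(y)$ count the non-founder suggestions made to users $u\le yn$ by time $b_n$. We claim that
$$Q_n(y)\le2Ayn\sqrt{\lambda(1+\log(1/y))}+o(n)\quad\text{in probability.}\tag{3}$$
Split these suggestions into three classes.

- Those made to users $u\le\sqrt\varepsilon\,n$. Their expected number is at most $\lambda n\int_0^{\sqrt\varepsilon}\log(1/v)\,dv+o(n)$.
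- Those made to later users through a middle node that is not recent. That node has tenure at least $\frac\lambda2\log(1/\varepsilon)-o(1)$. By Lemma 4.3 and (2), their expected number is at most $An\sqrt{2\lambda/\log(1/\varepsilon)}+o(n)$.
- The rest. Their number is at most $\sum R_u$ over $\sqrt\varepsilon\,n<u\le yn$, where $R_u$ counts the walks of $u$ with a recent middle node.

By the reduction argument in Lemma 4.3, these $R_u$ satisfy the hypothesis of Lemma 4.8(1). Integrating (2) gives $\mathbb ER_u\le2A\sqrt{\lambda\log(n/u)}+o(1)$. By Jensen's inequality and Lemma 4.8(1), the third class obeys (3). Letting $\varepsilon\to0$ disposes of the first two classes by Markov's inequality.

*The founder's share.* There are $(1+\lambda+o(1))n$ links in probability. At most $n+Q_n(1)$ of them miss the founder, so (3) gives part 3.

*The founder's followers.* Put $s=1+2^{10}A^2/\lambda$ and $y=e^{-s}$. The clocks are independent, so w.h.p. at least $3yn/4$ of the first $yn$ users have received $\lambda s/2$ or more suggestions. By (3), the number of these who do not follow the founder is w.h.p. at most
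$$\frac{2Q_n(y)}{\lambda s}\le\frac{4\sqrt2A}{\sqrt{\lambda s}}\,yn+o(n)<\frac{yn}4 .$$
So we may take $\theta=y/2$.

*No second hub.* Define
$$\pi(m,R)=\sup_{u\ge Rm,\ t\ge b_u}P_t(u,\{2,\dots,m\}),\qquad\pi^*=\lim_{R\to\infty}\limsup_{m\to\infty}\pi(m,R).$$
We show that $\pi^*=0$. Let $V=\{2,\dots,m\}$ and $u\ge R^2m$. Here $o(1)$ refers to $m\to\infty$ followed by $R\to\infty$.

Condition on the clock of $u$, and consider a recommended entry with middle node $x$. If $x\ge Rm$, the entry is in $V$ with probability at most $\pi(m,R)$. Otherwise $x$ has tenure at least $\lambda(\log R-1)$, and the probability is $o(1)$ by (2). Either way it is at most $\pi^*+o(1)$.

The organic entry is in $V$ with probability at most $(1-\eta)\pi^*+o(1)$. For organic copying this follows from Lemma 4.8(3). For full copying, the contact is at least $Rm$ with probability $1-o(1)$, and then only a copier can reach $V$.

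Fix $S>0$. At tenure below $S$, a uniform entry is organic with probability $\mathbb E[1/d_u]\ge1/(1+S)$. At larger tenure we use (2). Hence
$$\pi^*\le\max\Big\{\Big(1-\frac\eta{1+S}\Big)\pi^*,\ \frac A{\sqrt S}\Big\}.$$
Since $S$ is arbitrary, $\pi^*=0$.

By Cauchy–Schwarz, a user $u\ge\sqrt\varepsilon\,n$ has on average at most $(2+\sigma_u)\,\pi(\lfloor\varepsilon n\rfloor,\varepsilon^{-1/2})^{1/2}$ links into $\{2,\dots,\lfloor\varepsilon n\rfloor\}$. Also $\sum_{u\le n}\sigma_u=O(n)$, and the earlier users own $O(n\sqrt\varepsilon\log(1/\varepsilon))$ links on average. So the share of links into this set vanishes as $n\to\infty$ and then $\varepsilon\to0$. Lemma 4.8(2) covers the recent users. □

### 4.4 Disparity between groups

**COROLLARY 4.9.** *In the neutral setting, the group that does not contain the founder suffers a power inequality in each of the following cases:*

1. *$\rho=1$ and $\lambda>0$ is arbitrary, including for $r=1/2$.*
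2. *Copying is organic, $\rho$ is arbitrary, and $\lambda$ exceeds a constant depending on $r$ and $\eta$. This holds even if the founder belongs to the minority.*

PROOF. Let $\phi_n$ be the founder's share of links, which is w.h.p. at least $\theta/(2+2\lambda)$. If $\rho=1$, the other labels are independent of each other and of the graph. Given the graph, the variance of the red share is at most the largest share of a non-founder, which tends to 0. The red share is therefore
$$r(1-\phi_n)+\phi_n\mathbf 1\{\text{the founder is red}\}+o(1)$$
in probability, while the fraction of red users tends to $r$. This proves case 1. Case 2 follows from Theorem 4.1(3). □

## 5 PROOF OF NEAR-MONOPOLY UNDER HOMOPHILY

When suggestions can be rejected, a user's list carries information about the lists of those she follows, and the proof of Lemma 4.3 fails. We replace it by estimates that hold along all ancestral lines at once.

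**THEOREM 5.1.** *Take any $r\in(0,1)$, $\eta,\rho,\rho'\in(0,1]$ and $\lambda>0$. Take any of the three copying rules, with repeats kept or discarded. There is $\gamma>0$, depending only on $\rho'$, such that almost surely, for all large $n$, the founder has at least*
$$n\exp\big(-(\log n)^{1-\gamma}\big)$$
*followers.*

We first show that the loop creates paths to the founder much shorter than $\log n$. We then show that many users traverse such a path in a single burst of suggestions. There is no conditioning on $\mathcal E$ in this section.

### 5.1 Short paths to the founder

Set
$$\Gamma=8/\rho',\qquad\epsilon=1/(10\Gamma^3),\qquad H=4/\epsilon^3,\qquad\gamma=\tfrac1{16}\log_H2 .$$
For a large integer time $T$, let $L=T^{1/4}$, $J=\lfloor\frac18\log_HT\rfloor$ and $K=2^J$. Then $T^{2\gamma}/2<K\le T^{2\gamma}\le T^{1/8}$.

An entry or suggestion is *$j$-short* if its span is less than $2^j$ and its target is not the founder. The *line* of $u$ consists of $u$ and her ancestors.

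For a user $u$, let $N_0$ count her recommended entries, and let $N_j$ count the $j$-short ones among them, for $1\le j\le J$. Let $\Lambda_j$ be the compensator of $N_j$. Call $u$ *typical* if at all times up to $T$,
$$N_0\ge\Lambda_0/2-L\qquad\text{and}\qquad N_j\le2\Lambda_j+L\quad(1\le j\le J).\tag{4}$$

**LEMMA 5.2.** *Almost surely, for all large $T$, every line present at time $T$ has $O(T)$ members, of whom $O(T^{3/4})$ are not typical.*

PROOF. Let $M_u$ be the average of the $J+1$ martingales
$$e^{-N_0+(1-1/e)\Lambda_0}\qquad\text{and}\qquad e^{N_j-(e-1)\Lambda_j}\quad(1\le j\le J),$$
stopped when it first reaches or exceeds $e^L/(J+1)$. It starts at 1 when $u$ arrives. If $u$ is not typical and $T$ is large, then $M_u(T)\ge e^{L/2}$. Define
$$\Pi_v=\prod_{u\in\text{line of }v}(2+M_u),\qquad Y=\sum_vd_v\Pi_v .$$
The $M_u$ have finite variation and no common jumps, so each $\Pi_v$ is a local martingale after $v$ arrives. The drift of $Y$ has two sources.

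First, $d_v$ increases at rate at most $\lambda$, and such a jump multiplies $\Pi_v$ by at most $e$. This contributes at most $e\lambda Y$.

Second, charge each newcomer to one entry: the entry she copied, or the organic entry of her contact if she is direct. A given entry is drawn in one round with probability at most $1/N$, and each round succeeds with probability at least $\rho$. So each entry is charged at rate at most $1/\rho$. If its owner is $v$, all ancestors of the newcomer lie on the line of $v$, so her weight is at most $3\Pi_v$. This contributes at most $3Y/\rho$.

With $C_1=e\lambda+3/\rho$, the process $e^{-C_1t}Y$ is thus a nonnegative supermartingale starting at 3. By Markov's inequality and Borel–Cantelli, $Y(T)\le e^{(C_1+1)T}$ for all large $T$. Every member of a line contributes a factor of at least 2 to $\Pi_v$, and every atypical member a factor of at least $e^{L/2}$. □

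Call a user *fast* if, at time $T$, she has an entry that is not $J$-short.

**LEMMA 5.3.** *Let $T$ be large, and let $u$ arrive before $T-\sqrt T$. If $u$ and her ancestors within $4K$ generations are typical, then $u$ is fast.*

PROOF. Suppose first that repeats are kept, and put $S=4L/\rho'$. All times below are at most $T$. Since $\Lambda_0\ge\rho'\sigma$, a typical user of tenure $\sigma\ge S$ has at least $\rho'\sigma/4$ entries.

Suppose that from tenure $s\ge S$ onward, her walk is $j$-short with probability at most $p$, given the current graph. Then $\Lambda_j\le s+p\sigma$. By (4), at tenure $\sigma\geq s$ the fraction of her entries that are $j$-short is at most
$$\frac{1+L+2s+2p\sigma}{\rho'\sigma/4}\le\Gamma\Big(p+\frac{2s}\sigma\Big).\tag{5}$$

We prove the following by induction on $j\le J$. *If a user $v$ and her ancestors within $2^{j+2}$ generations are typical, then from tenure $H^jS$ on, at most a fraction $\epsilon$ of her entries are $j$-short.* No entry is 0-short, which settles $j=0$.

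For the inductive step, put $s=H^{j-1}S$. Let $w$ be $v$ or one of her ancestors within $2^j$ generations. The induction hypothesis applies to $w$ and to the ancestors within $2^j$ generations of $w$, all of whom have greater tenure than $w$.

In a $j$-short walk from $w$, the middle node is one of those ancestors and at least one step is $(j-1)$-short. From tenure $s$ on, such a walk has probability at most $2\epsilon$. By (5), from tenure $s'=2s/\epsilon$ on, at most a fraction $3\Gamma\epsilon$ of the entries of $w$ are $j$-short.

In a $j$-short walk from $v$, *both* steps are $j$-short. From tenure $s'$ on, this has probability at most $(3\Gamma\epsilon)^2$. Apply (5) again. From tenure $2s'/\epsilon^2=H^jS$ on, the fraction for $v$ is at most
$$\Gamma(9\Gamma^2\epsilon^2+\epsilon^2)\le\epsilon .$$
This completes the induction. Since $H^JS=O(T^{3/8})$ is less than $\lambda\sqrt T$ for large $T$, the user $u$ is fast.

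Now suppose that repeats are discarded and $u$ is not fast. Up to time $T$ she has fewer than $K$ entries, and a walk through the oldest user on her list always finds someone new. So $\Lambda_0\ge\rho'\lambda\sqrt T/K$ at time $T$. For large $T$, (4) gives $N_0>K$, a contradiction. □

### 5.2 Turning paths into links

PROOF OF THEOREM 5.1. Start from any user who arrived before $T-\sqrt T$. At a fast user, follow an entry that is not $J$-short. At any other user, move to the parent. By Lemmas 5.2 and 5.3, almost surely for all large $T$, this reaches the founder in
$$O(T/K)+O(KT^{3/4})=O(T^{1-2\gamma})$$
steps.

Two further facts hold almost surely for all large $T$. At least $e^{T-2\sqrt T}$ users arrived before $T-\sqrt T$, because $b_u-\log u$ converges. Also, no list has more than $T^2$ entries at time $T+1$, by a Poisson tail bound and Borel–Cantelli.

After time $T$, realize each step of a walk by giving independent uniform marks to all positive integer positions and choosing the occupied position with the smallest mark. Realize acceptance by another uniform variable.

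Condition on the network at time $T$, and suppose it satisfies the bounds above. For each user $u\geq2$ who arrived before $T-\sqrt T$, fix a shortest path $u=w_0,w_1,\dots,w_k=1$. Let $E_u$ be the event that her clock rings exactly $k-1$ times in $(T,T+1]$, and that at the $i$-th ring:

- among the first $2T^2$ positions, the smallest first-step mark is at a specified position of $w_1$ if $i=1$, and at position $d_u(T)+i-1$ if $i\ge2$;
- among the first $2T^2$ positions, the smallest second-step mark is at a specified position of $w_{i+1}$ in the list of $w_i$;
- the acceptance variable is at most $\rho'$.

On $E_u$, provided the bound on list lengths holds, $u$ successively appends $w_2,\dots,w_k$. None of these is a repeat, because the path is shortest. So $u$ follows the founder at time $T+1$.

The events $E_u$ are conditionally independent, and each has conditional probability
$$\frac{e^{-\lambda}}{(k-1)!}\Big(\frac{\lambda\rho'}{4T^4}\Big)^{k-1}\ge\exp\big(-O(T^{1-2\gamma}\log T)\big).$$
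By Chebyshev's inequality and Borel–Cantelli, at least $\exp(T-O(T^{1-2\gamma}\log T))$ of them occur for all large $T$. Take $T=\lfloor b_n\rfloor-1=\log n+O(1)$. □

## 6 EXTENSIONS

### 6.1 How much feedback is safe

A footnote in [14] suggests that a recommender might deliberately ignore its own links. We determine how far a designer needs to go in that direction. In the *$\kappa$-walk*, each of the two steps independently uses a uniform entry with probability $\kappa$, and the organic entry otherwise. Thus $\kappa=1$ is the closed loop and $\kappa=0$ is the open loop.

**THEOREM 6.1.** *Assume organic copying with any $\rho$, and that $\rho'=1$ and repeats are kept. Under the $\kappa$-walk, the largest in-degree is $o(n)$ in probability for every $\lambda>0$ if and only if $\kappa\le1/2$.*

PROOF. Include the coins of the walk in $\omega_u$ and condition on $\mathcal E$. Lemmas 4.2, 4.3(1) and 4.8 keep their proofs, with a step now meaning a step of the $\kappa$-walk.

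*Sufficiency.* Condition also on all contacts and clocks. For $z\in(0,1)$, let $g\in(0,z]$ be the smallest solution of
$$g=(1-\kappa)z+\kappa g^2 .$$
We claim that every entry satisfies $\mathbb Ez^{\text{span}}\ge g^2$. This holds for organic entries, whose span is at most 1. If it holds for all earlier entries, then one step from any user satisfies $\mathbb Ez^{\text{span}}\ge(1-\kappa)z+\kappa g^2=g$. Lemma 4.3(1) then gives the claim for the next entry.

Consequently $\mathbb P(\text{span}>j)\le(1-g^2)/(1-z^j)$. For $\kappa\le1/2$ we have $g\to1$ as $z\to1$, so the spans are uniformly tight. By Lemma 4.8(3), an entry of a user $u\ge\sqrt\varepsilon\,n$ therefore points into $\{1,\dots,\lfloor\varepsilon n\rfloor\}$ with a probability that vanishes as $\varepsilon\to0$, uniformly in the clocks. Earlier users own a vanishing share of links. Lemma 4.8(2) covers the recent targets.

*Necessity.* Let $\kappa>1/2$ and $\beta=1-1/(2\kappa)$. Choose $\nu>0$ with $2\kappa(1-\nu)>1$, and put $s=c\nu/2$. Enlarge the core so that $b_u-\log u$ varies by at most $s$ outside it. By Lemma 4.2, with probability at least $1-\nu$, the parent of a non-core user lies in the core or arrived at least $s$ before her.

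We claim that for large $\lambda$, a step from any $u$ at any time $t\geq b_u+s$ lands in the core with probability at least $\beta$. This is clear for core users. Suppose that it holds for all users before $u$, and condition on her clock.

Let $\pi_k$ be the probability that a uniform one of her first $k$ entries is in the core. Her next middle node is in the core with some probability $a\ge\kappa\pi_k$. Her next entry is therefore in the core with probability at least
$$a+(1-a-\nu)\beta\ge\pi_k/2+(1-\nu)\beta .$$
It follows that $(k+1)\pi_{k+1}\ge(k+\frac12)\pi_k+(1-\nu)\beta$. Hence $\pi_k\ge2(1-\nu)\beta-O(k^{-1/2})$, with an absolute constant. If $\lambda s$ is large enough, independently of $u$, then $\kappa\,\mathbb E\pi_{d_u(t)}\ge\beta$ for $t\ge b_u+s$. This proves the claim.

The expected number of users following some core user is thus at least a constant times $n$. The core is finite and this number is at most $n$, so the largest in-degree is not $o(n)$ in probability. □

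In particular, for $\rho=1$ and $\kappa\le1/2$, the variance argument of Corollary 4.9 shows that the red share of links tends to $r$. The inequality in that corollary is therefore caused by the feedback loop.

### 6.2 How long the collapse takes

The constant $A$ in (2) must grow exponentially in $1/\lambda$, already for uniform attachment.

**THEOREM 6.2.** *Consider the closed loop with $\eta=\rho=\rho'=1$, repeats kept, and $\lambda\le1/48$. Put $S=2^{1/(48\lambda)}-1$. For all large $u$, we have $P_t(u,1)\le16\lambda$ whenever $\sigma_u\le S/2$.*

PROOF. Compute the tenures of core users as though they had all arrived at time $b_{n_0}$. For $\sigma\le S$, put
$$D=\min(\sigma_X,S)-\sigma,\qquad m_u(\sigma)=\mathbb ED .$$
Then $m_u=0$ on the core. Outside it, $m_u(0)\le2\lambda$, by Lemma 4.2(3) and because $\log(u/v)$ has mean at most 1 for a uniform $v<u$.

We show by induction that $m_u\le M(\sigma):=2\lambda(1+\sigma)^{1+48\lambda}$. On $[0,S]$ we have $M'\le8\lambda$. By the induction hypothesis, a further step from $X$ increases $D$ on average by at most $M(\sigma)+8\lambda D$. The passage of time does not increase $D$ for a fixed entry. So (1) gives
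$$m_u'\le\mathbb E\,\frac{M(\sigma)+8\lambda D}{d_u+1}.$$

Given the clock, the $k$-th ring before tenure $\sigma$ multiplies $M(\sigma)$ plus the mean of $D$ by at most $(k+2)/(k+1)$. Thus $\mathbb E[D\mid\text{clock}]\le d_uM(\sigma)$. The Poisson law gives
$$\mathbb E\frac1{d_u+1}\le\frac1{1+\sigma},\qquad\mathbb P\Big(d_u+1<\frac{1+\sigma}2\Big)\le\frac4{1+\sigma}.$$
Splitting the term in $D$ according to the last event, we obtain
$$(1+\sigma)m_u'\le(1+32\lambda)M+16\lambda m_u .$$
Hence $(1+\sigma)(m_u-M)'\le16\lambda(m_u-M)$, and $m_u\le M$.

For large $u$ and $\sigma\le S/2$, the event $X=1$ forces $D\ge S/2$. Its probability is at most $2M(S)/S\le16\lambda$. □

## 7 CONCLUSIONS

In this model, making recommendations rare delays the concentration of attention but does not prevent it. The closed loop gives the founder $n^{1-o(1)}$ followers at every positive rate. In the neutral setting it gives her a monopoly, which is enough to separate two otherwise identical groups. The delay can be exponential in $1/\lambda$, so an audit over a short horizon may miss the effect. Under organic copying and label-neutral acceptance, anchoring half of the steps to organic links prevents linear hubs at all rates.

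Two questions remain. One is whether the factor $n^{o(1)}$ in Theorem 5.1 can be removed when acceptance is homophilic or repeats are discarded. The other is what takes the place of the founder when links can also point to younger users.
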